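# Oracle-Efficient Language Model Augmented Semi-Supervised Inference without Signal Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled subjects often carry covariates that unlabeled subjects lack, so a language model can give them a second, richer prediction. Ruan et al. (2026) use this prediction on a region where it agrees in mean with the first. Their theory assumes consistent nuisance estimators, a finite partition that stabilizes, and a separated signal. It leaves two questions: (1) What is the smallest variance that prediction invariance permits? (2) Can that variance be reached when the region is unknown and these assumptions are dropped? We compute the efficiency bound. It can be smaller by an arbitrary factor than both their variance and the usual semi-supervised bound. For finitely many candidate regions, we attain the bound for the union of the valid ones. For an unknown region that is open up to a null set, we attain it with no separation, smoothness or nuisance assumptions. One estimator does so outside a set of sample sizes of logarithmic density zero. Another does so along all sample sizes, with asymptotic probability at least $1-\epsilon$ for any chosen $\epsilon$. We prove that these qualifications are unavoidable.

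## 1. Introduction

### 1.1. Motivation and our contributions

Semi-supervised inference sharpens an estimate by using variables recorded on both labeled and unlabeled subjects. Without further restrictions, a variable recorded only on labeled subjects does not lower the efficiency bound. The LASS method of Ruan et al. (2026) exploits one such restriction: on part of the covariate space, the extra covariates may leave the language model's mean prediction unchanged. Their Theorem 4.4 gives the limit law of LASS, and reduces to their Theorem 4.2 when this region is empty.

That result has two limitations. **First**, its variance is generally not efficient, even for a known region. **Second**, the region must be a union of leaves of a tree that eventually equals a fixed finite partition, with separated violations on the remaining leaves. A region with a curved boundary or infinitely many components can therefore be used only in part.

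We remove both limitations.

1. *The efficient use of prediction invariance.* We give the efficiency bound in closed form, together with the exact excess variance of LASS (Corollary 4.3 and Theorem 4.4). The labeled fraction may tend to zero.

2. *Adaptation without separation.* Our main result, Theorem 4.2, attains the bound of an oracle that knows the largest invariance region. That region may be any open set, and the violation outside it may fade arbitrarily fast. The key step is a stopping rule that controls the bias from wrongly selected sets without identifying them.

3. *The limits of adaptation.* No estimator has the exact oracle limit along all sample sizes at every law, even if the region is an interval. Without openness, all of the gain can be lost. The local price paid by our stopping rule is optimal to leading order (Theorem 4.5).

### 1.2. Related literature

*Semi-supervised inference.* For matched covariates, the efficient augmentation is due to Robins et al. (1994). Ji et al. (2025) and Xu et al. (2025) attain the resulting bound with machine predictions, and van der Laan and van der Laan (2026) study calibrated scores. This bound is our $V(\varnothing)$, and we claim no novelty for it. Our bound for a known region comes from the standard projection method for moment restrictions (Chamberlain, 1987; Chen et al., 2008; Hristache and Patilea, 2011).

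*Selecting valid restrictions.* Andrews (1999) and Hu et al. (2022) select among finitely many restrictions, and Cheng and Liao (2015) let their number grow. Apart from Ruan et al., the closest work is Gao et al. (2025), who borrow external controls on an unknown comparable subset. They assume a uniform rate for the regression estimates and a smallest nonzero bias that dominates this rate. We need neither condition.

*Adaptation and superefficiency.* Our stopping rule has the form of Lepski's (1990) method, with a threshold modeled on Brownian continuity. Oracle properties are known to be nonuniform (Le Cam, 1953; Leeb and Pötscher, 2008), whereas our impossibility results concern a single fixed law. Their proofs accumulate small perturbations, in the spirit of Ritov and Bickel (1990), and use a fine random partition, as in Robins and Ritov (1997). Theorem 4.5(c) is an instance of the trade-off studied by Bickel (1983).

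## 2. Problem setup

### 2.1. Statistical setup with notations

Let $Y$ be the outcome and $X\in\mathbb R^p$ the covariate of interest. The prediction $Y^*_{\rm xz}$ is available for everyone, and $Y^*_{\rm xzu}$ only for labeled subjects. Put $D=Y^*_{\rm xzu}-Y^*_{\rm xz}$. Let $W\in\mathbb R^q$ collect $X$, $Y^*_{\rm xz}$ and any other shared numerical features.

We observe $n$ copies of $(W,Y,D)\sim P$ and $N=N_n$ copies of $W$, all independent, with $n/(n+N)\to\pi$. For a known link $g$, write
$$G_\beta=Xg(X^\top\beta),\qquad \psi=XY-G_{\beta^*},\qquad J=E[g'(X^\top\beta^*)XX^\top].$$
The target $\beta^*=\beta(P)$ solves $E\psi=0$. The **maximal invariance region** is
$$\mathcal A=\{x:\delta(x)=0\},\qquad \delta(x)=E[D\mid X=x].$$
We identify a Borel set $S\subset\mathbb R^p$ with the event $\{X\in S\}$, and read inclusions up to null sets. We write $a^{\otimes2}=aa^\top$, and $\Phi$ is the standard normal distribution function.

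For a square-integrable $a$, define
$$\bar a=E[a\mid W],\qquad \tilde a=a-\bar a,\qquad \Gamma a=\tilde a+\sqrt\pi\,\bar a .$$
With the convention $0/0=0$, set
$$\xi=\Gamma D,\qquad \zeta=\Gamma\psi,\qquad h(X)=\frac{E[\xi\,\Gamma(XY)\mid X]}{E[\xi^2\mid X]}.$$
The conditional Cauchy–Schwarz inequality gives $h\xi\in L_2(P)$. On $\mathcal A$ we have $E[\xi\mid X]=0$. Since $\Gamma(XY)-\zeta$ is a function of $X$, it follows that
$$E[(\zeta-h\xi)\xi\mid X]=0\quad\text{on }\mathcal A. \tag{1}$$
On $\mathcal A$ we also have $h=X\gamma/\nu$, where
$$\gamma=\mathrm{Cov}(Y,D\mid X)-(1-\pi)\mathrm{Cov}(\bar Y,\bar D\mid X),\qquad \nu=\mathrm{Var}(D\mid X)-(1-\pi)\mathrm{Var}(\bar D\mid X).$$

For $S\subset\mathcal A$, let $\phi_S=\zeta-1_Sh\xi$ and $V(S)=J^{-1}E[\phi_S^{\otimes2}]J^{-1}$. Then $E\phi_S=0$, and (1) gives
$$E\phi_S^{\otimes2}=\underbrace{E\psi^{\otimes2}}_{\text{labels only}}-\underbrace{(1-\pi)E\bar\psi^{\otimes2}}_{\text{gain from shared variables}}-\underbrace{E\Big[1_S\frac{\gamma^2}{\nu}XX^\top\Big]}_{\text{gain from invariance}}. \tag{2}$$
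All variances, including those of LASS, refer to the scaling $\sqrt n$.

### 2.2. Two concrete examples

Let $e_1,e_2,e_3$ be independent uniform signs. Take $g$ to be the identity, $0<\pi<1$ and $Y^*_{\rm xz}=e_1$. Appendix B contains the calculations.

*The possible gain is unbounded.* Let $X=1$, $D=e_2$ and $Y=e_2+\sigma e_3$. Then
$$V(\varnothing)=\sigma^2+1,\qquad V_{\rm LASS}=\sigma^2+\frac1{2-\pi},\qquad V(\mathcal A)=\sigma^2 .$$

*Invariance on average is not enough.* Ruan et al. define a region $S$ by $E[D\mid X\in S]=0$, or by a weighted version of this equation. Let $X=(1,e_3)^\top$, $D=e_2+e_3$ and $Y=e_2$. The whole space satisfies both definitions and $\beta^*=0$. Yet with this region the LASS slope converges to $-(1-\pi)/(2-\pi)$. We therefore read their Theorem 4.4 with conditional invariance, $S\subset\mathcal A$, which is the notion in their Appendix F.

## 3. Method

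Section 3.1 constructs an estimator for a given region, with matched covariates corresponding to the empty region. Section 3.2 selects the region.

### 3.1. Calibration on a given region

Set aside $m=\lceil n/\log n\rceil$ labeled subjects as a pilot sample. Put $n'=n-m$ and $\pi_n=n'/(n'+N)$, so that $\pi_n\to\pi$. Let $\mathbb P_m$, $\mathbb P_{\rm lab}$ and $\mathbb P_{\rm all}$ average over the pilot, the other labeled subjects, and all non-pilot subjects. For functions $a(W,Y,D)$ and $f(W)$, define
$$\mathbb L(a,f)=\mathbb P_{\rm lab}(a-f)+\mathbb P_{\rm all}f,\qquad \mathbb W(a,f)=\mathbb P_{\rm lab}\{(1-\pi_n)(a-f)^{\otimes2}+\pi_na^{\otimes2}\}.$$

Choose nondecreasing integers $\ell=\ell_n\to\infty$ with $\ell_n=o(\log\log n)$. Cutting each axis of $\mathbb R^d$ at the points $k2^{-\ell}$, $|k|\le4^\ell$, gives a partition $\Pi_\ell^d$. Let $\mathcal F^d_\ell$ be the $\mathbb R^p$-valued functions that are constant on its cells and bounded in norm by $2^\ell$. All minimizers below are chosen measurably.

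**Algorithm 1.** CALIBRATION ON A REGION $S$

1. Let $\hat f_0$ minimize $\mathbb P_m\|XY-f(W)\|^2$ over $\mathcal F^q_\ell$.
2. Let $(\hat h,\hat f_1)$ minimize $\mathbb P_mq_n(u,f)$ over $\mathcal F^p_\ell\times\mathcal F^q_\ell$, where
$$q_n(u,f)=(1-\pi_n)\|XY-u(X)D-f(W)\|^2+\pi_n\|XY-u(X)D\|^2 .$$
3. Put $\hat a_S=XY-1_S\hat hD$, $\hat f_S=1_S\hat f_1+1_{S^c}\hat f_0$ and $\hat\theta(S)=\mathbb L(\hat a_S,\hat f_S)$.
4. Let $\hat\beta(S)$ minimize $\|\hat\theta(S)-\mathbb P_{\rm all}G_\beta\|$ over the parameter set $\mathcal B$.

### 3.2. Selecting an unknown region

Fix a dictionary of Borel sets $R_1,R_2,\dots$, and let $\mathcal A^\circ$ be the union of those contained in $\mathcal A$. The default dictionary lists the open boxes with rational corners. For it, $\mathcal A^\circ=\mathcal A$ holds exactly when $\mathcal A$ differs from an open set by a null set. This includes every region whose boundary, relative to the support of $X$, has probability zero.

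Define
$$\hat\Delta(S)=\sum_{C\in\Pi^p_\ell}|\mathbb P_m(D1_{S\cap C})|,\qquad \hat v(S)=\operatorname{tr}\mathbb W\big(1_S\hat hD,\ 1_S(\hat f_0-\hat f_1)\big),\qquad \tau_n=\frac{\log n}{\sqrt n}.$$

**Algorithm 2.** REGION SELECTION AND STOPPING

1. Start from $\hat S_0=\varnothing$. For $k=1,\dots,\ell$, put $\hat S_k=\hat S_{k-1}\cup R_k$ if $\hat\Delta(\hat S_{k-1}\cup R_k)\le\tau_n$. Otherwise put $\hat S_k=\hat S_{k-1}$.
2. The **unstopped estimator** is $\hat\beta=\hat\beta(\hat S_\ell)$.
3. Fix $\epsilon\in(0,1/2]$ and put $z_\epsilon=\Phi^{-1}(1-\epsilon)$. Write $\hat\theta_j=\hat\theta(\hat S_j)$ and $\hat v_j=\hat v(\hat S_j)$. Let $\hat k$ be the largest $k\le\ell$ such that
$$\sqrt n\,\|\hat\theta_j-\hat\theta_i\|\le(6+z_\epsilon)\{\hat v_\ell(\hat v_\ell-\hat v_i)\}^{1/4}+\frac{\hat v_\ell^{1/2}}{i+1}\quad\text{for all }0\le i<j\le k. \tag{3}$$
4. The **stopped estimator** is $\hat\beta_\epsilon=\hat\beta(\hat S_{\hat k})$.

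Wrongly selected sets have vanishing probability mass, but they can still carry a bias larger than $n^{-1/2}$. The right side of (3) is small once $i$ is large and little variance remains. It forces late sets to contribute little, whether or not they are invariant.

Both estimators use the variance estimate $\hat V=\hat J^{-1}\hat B\hat J^{-1}$. With $\hat\beta_0=\hat\beta(\varnothing)$, its components are
$$\hat J=\mathbb P_{\rm all}\,g'(X^\top\hat\beta_0)XX^\top,\qquad \hat B=\mathbb W(\hat a_{\hat S_\ell}-G_{\hat\beta_0},\ \hat f_{\hat S_\ell}-G_{\hat\beta_0}).$$

## 4. Theoretical investigation

Theorem 4.2 gives the limit theory, and Corollary 4.3 compares variances. Theorems 4.4 and 4.5 establish optimality. We use the following conditions throughout.

**Assumption 4.1. (Regularity conditions)**

1. **Asymptotic regime.** $n\to\infty$ and $n/(n+N)\to\pi\in[0,1]$.
2. **Moments.** $E\|XY\|^2<\infty$, and $D$ is bounded.
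3. **Estimating equation.** The link $g$ is continuously differentiable and $J$ is invertible. The root $\beta^*$ is unique in the compact set $\mathcal B$ and lies in its interior. Moreover, $E\sup_{\beta\in\mathcal B}\|X\|^2\{g(X^\top\beta)^2+|g'(X^\top\beta)|\}<\infty$.

The first two conditions are weaker than those of Ruan et al. The third spells out standard estimating-equation conditions of the kind they invoke. Their nuisance consistency, partition stability and signal separation assumptions are absent.

Define
$$\mathbb G_na=\sqrt{n'}\,\mathbb P_{\rm lab}\tilde a+\sqrt{n'+N}\,(\mathbb P_{\rm all}-P)\bar a,\qquad \Lambda_n(S)=J^{-1}\mathbb G_n\phi_S .$$
For each fixed $S\subset\mathcal A$, we have $\Lambda_n(S)\xrightarrow{d}N(0,V(S))$; see Appendix A.1.

**Theorem 4.2** (Oracle efficiency with an unknown region). *Let Assumption 4.1 hold.*

*(i) **Finite dictionary.** If only finitely many $R_k$ are nonempty, then*
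$$\sqrt n(\hat\beta-\beta^*)\xrightarrow{d}N(0,V(\mathcal A^\circ)),\qquad \hat V\xrightarrow{p}V(\mathcal A^\circ).$$

*(ii) **Every law.** For any dictionary, there are deterministic sets $\mathcal A_n\subset\mathcal A$ and $\mathcal E\subset\mathbb N$, depending on $P$, with*
$$P(\mathcal A^\circ\setminus\mathcal A_n)\to0,\qquad \sum_{n\in\mathcal E,\ n\le t}\frac1n\le(\log t)^{o(1)},$$
*such that, as $n\to\infty$ outside $\mathcal E$,*
$$\sqrt n(\hat\beta-\beta^*)=\Lambda_n(\mathcal A_n)+o_p(1),\qquad \hat V=V(\mathcal A_n)+o_p(1).$$
*If $\mathcal A^\circ=\mathcal A$, the limit law along these $n$ is $N(0,V(\mathcal A))$.*

*(iii) **All sample sizes.** If $\mathcal A^\circ=\mathcal A$, then $\hat V\xrightarrow{p}V(\mathcal A)$, and for every $\eta>0$,*
$$\limsup_{n\to\infty}\Pr\big\{\|\sqrt n(\hat\beta_\epsilon-\beta^*)-\Lambda_n(\mathcal A)\|>\eta\big\}\le\epsilon. \tag{4}$$

*(iv) **Bounded price.** Let $v=E[1_{\mathcal A}\|h\xi\|^2]$. For any $\mathcal A$, under $P$ and under every contiguous sequence of laws,*
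$$\sqrt n\,\|J(\hat\beta_\epsilon-\hat\beta_0)\|\le(z_\epsilon+7)\sqrt v+o_p(1).$$

Suppose $c^\top V(\mathcal A)c>0$. The Wald interval for $c^\top\beta^*$ of nominal level $1-\alpha$ then has limiting coverage $1-\alpha$ in (i), and in (ii) outside $\mathcal E$. In (iii) it has asymptotically the oracle's width and coverage at least $1-\alpha-\epsilon$. Taking $\epsilon=10^{-6}$ requires only $6+z_\epsilon<11$.

If a tree stabilizes as Ruan et al. assume, its leaves may be used as the dictionary in (i). Part (i) then gives an exact normal limit in their setting. The next result shows that its variance is never larger than theirs.

**Corollary 4.3** (Efficiency comparison). *Let $S\subset S'\subset\mathcal A$. Let $\omega$ equal the LASS weight $\omega^*_{\rm xzu}$ on $S$ and $\omega^*_{\rm xz}$ off $S$. Put*
$$u=(1-\pi)1_SX\omega,\qquad f=X\{E[Y\mid X]+\omega\,(Y^*_{\rm xz}-E[Y^*_{\rm xz}\mid X])\},$$
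*and suppose $1_SX\omega D$ and $f$ are square integrable. The asymptotic variance of LASS with region $S$ satisfies*
$$J\{V_{\rm LASS}-V(S')\}J=E\big[\{(1_{S'}h-u)\xi\}^{\otimes2}\big]+(1-\pi)\mathrm{Var}(X\bar Y-u\bar D-f)\succeq0 .$$
*Also $V(S')\preceq V(\varnothing)$. For $p=1$, the ratios $V_{\rm LASS}/V(\mathcal A)$ and $V(\varnothing)/V(\mathcal A)$ are unbounded over $P$.*

**Theorem 4.4** (Efficiency bound). *Let Assumption 4.1 hold and $S\subset\mathcal A$. In the model that imposes $\delta=0$ on $S$, the limit law of every regular estimator is a convolution with $N(0,V(S))$. For every subconvex loss, the local asymptotic minimax risk is at least that of $N(0,V(S))$.*

Thus knowing $\mathcal A$ would not give a regular estimator a smaller variance than $V(\mathcal A)$. It remains to examine the qualifications in Theorem 4.2.

Let $\mathcal P_1$ be the laws with $X\in[1,2]$, $Y^*_{\rm xz}=0$, $Y=D\in\{-1,1\}$ and no other features. Take the identity link and $\mathcal B=[-2,2]$, so that all these laws satisfy Assumption 4.1. Let $\mathcal P_{\rm sep}\subset\mathcal P_1$ consist of the laws such that:

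- $X$ has a density bounded away from zero and infinity;
- $\delta\ge0$ and $\sup\delta<1$;
- for some $x_0\in(3/2,2)$, $\delta=0$ on $[1,x_0]$ and $\inf_{(x_0,2]}\delta>0$.

**Theorem 4.5** (Limits of adaptation). *Let $\check\beta_n$ be any estimator sequence.*

*(a) Suppose that for each $P\in\mathcal P_{\rm sep}$ we have $\sqrt n(\check\beta_n-\beta^*)\xrightarrow{d}N(0,V(\mathcal A))$, at least along a set of $n$ of natural density one. Then there is a law in $\mathcal P_1$ with $\mathcal A=[1,3/2]$ under which $\sqrt n|\check\beta_n-\beta^*|\xrightarrow{p}\infty$ along a set of upper natural density one.*

*(b) For all $c,\eta>0$, some law in $\mathcal P_1$ satisfies $V(\mathcal A)<\eta$, $|V(\varnothing)-3/7|<\eta$ and*
$$\liminf_n\Pr\{\sqrt n|\check\beta_n-\beta^*|\le c\}\le\Pr\{|N(0,3/7)|\le c\}+\eta .$$

*(c) Let Assumption 4.1 hold with $p=1$, $v>0$ and $z_\epsilon\ge2$. If $\check\beta_n$ satisfies (4), then under some contiguous sequence of laws,*
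$$\liminf_n\Pr\{\sqrt n\,|J(\check\beta_n-\hat\beta_0)|\ge(z_\epsilon-2)\sqrt v\}>1/2 .$$

By (a), no estimator achieves $\epsilon=0$ in Theorem 4.2(iii). Nor can the exceptional set in (ii) always be finite, or even of natural density zero. By (b), with $c$ small and $\eta\ll c^2$, no estimator satisfies (4) for all measurable regions. By (c), the price in (iv) is optimal to leading order as $\epsilon\to0$, even among estimators tailored to a single law.

## 5. Discussion

The largest invariance region can be used efficiently without separation, provided it is open up to a null set and one accepts either a sparse set of exceptional sample sizes or a small failure probability. Our limits, like those of Ruan et al., are pointwise in $P$. They do not give uniform coverage, although Theorem 4.2(iv) bounds the damage under local violations. The slow growth of $\ell_n$ was chosen for the proofs, and we make no empirical claims. Practical tuning and covariate shift remain to be studied.

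## A. Proof of Theorem 4.2

Write $T=XY$ and $\Gamma_na=\tilde a+\sqrt{\pi_n}\,\bar a$. Integrals $Pa$ and $L_2(P)$ norms $\|a\|_2$ hold the pilot fixed. Note that $2^{O(\ell)}=(\log n)^{o(1)}$.

### A.1. Calibration and linearization

Since $E[\tilde a\mid W]=0$, the linear map $\mathbb G_n$ satisfies
$$E\mathbb G_na=0,\qquad \mathrm{Cov}(\mathbb G_na,\mathbb G_nb)=\mathrm{Cov}(a,b). \tag{5}$$
If deterministic functions $a_n$ have a common square-integrable envelope, so do $\bar a_n$ and $\tilde a_n$. Lindeberg's theorem then makes $\mathbb G_na_n$ asymptotically normal along any subsequence on which $\mathrm{Var}(a_n)$ converges.

Direct expansion gives
$$\sqrt{n'}\{\mathbb L(a,f)-Pa\}=\mathbb G_n\Gamma_na+\sqrt{n'}(\mathbb P_{\rm lab}-\mathbb P_{\rm all})(\bar a-f). \tag{6}$$
The two terms are uncorrelated. The second has mean zero and variance $(1-\pi_n)\mathrm{Var}(\bar a-f)$.

**Lemma A.1.** *Each of the following is $o_p(1)$:*
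$$\|\Gamma_n(\hat hD)-h\xi\|_2,\qquad \|\bar T-\hat f_0\|_2,\qquad \sqrt{1-\pi_n}\,\|\bar T-\hat h\bar D-\hat f_1\|_2 .$$

*Proof.* Orthogonality gives
$$Pq_n(u,f)=\|\Gamma_n(T-uD)\|_2^2+(1-\pi_n)\|\bar T-u\bar D-f\|_2^2. \tag{7}$$
Put $Q=\|\Gamma T-h\xi\|_2^2$. The definition of $h$ gives
$$\|\Gamma(T-uD)\|_2^2=Q+\|(u-h)\xi\|_2^2 .$$

The classes $\mathcal F^d_\ell$ increase with $\ell$. By martingale convergence, their union is dense in $L_2$ of every finite Borel measure. Choose $u$ in this union with $\|(u-h)\xi\|_2$ small, and then $f$ close to $\bar T-u\bar D$. This shows that $\limsup_n\min_{u,f}Pq_n(u,f)\le Q$.

The function $q_n(u,f)-\|T\|^2$ is a linear combination of $2^{O(\ell)}$ terms, with coefficients bounded by $2^{O(\ell)}$. Each term is a cell indicator times one of $1,D,D^2,T_j,T_jD$, all of which are square integrable. Hence
$$\sup_{u,f}|(\mathbb P_m-P)q_n(u,f)|\le\big|(\mathbb P_m-P)\|T\|^2\big|+O_p(2^{O(\ell)}m^{-1/2})=o_p(1).$$
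It follows that $Pq_n(\hat h,\hat f_1)\le Q+o_p(1)$.

Let $c_n=\min(1,\pi_n/\pi)$ if $\pi>0$, and $c_n=1$ if $\pi=0$. Then $c_n\to1$ and $\|\Gamma_na\|_2^2\ge c_n\|\Gamma a\|_2^2$. By (7),
$$c_n\{Q+\|(\hat h-h)\xi\|_2^2\}+(1-\pi_n)\|\bar T-\hat h\bar D-\hat f_1\|_2^2\le Q+o_p(1).$$
This proves the third claim and shows that $\|\Gamma(\hat hD)-h\xi\|_2=o_p(1)$.

It remains to replace $\Gamma$ by $\Gamma_n$. If $\pi>0$, then $\Gamma$ has a bounded inverse, so $\|\hat hD\|_2=O_p(1)$ and the replacement costs $o_p(1)$. If $\pi=0$, (7) allows us to add $\pi_n\|\bar T-\hat h\bar D\|_2^2$ to the left side of the last display. Thus $\sqrt{\pi_n}\|\hat h\bar D\|_2=o_p(1)$, which again suffices.

The claim for $\hat f_0$ follows from the same approximation and uniform convergence, using $P\|T-f\|^2=\|\tilde T\|_2^2+\|\bar T-f\|_2^2$. ∎

**Lemma A.2.** *Let $a_n,f_n,b_n$ be functions determined by the pilot, and let $b_n$ have a fixed square-integrable envelope. Suppose $\|\Gamma_na_n-b_n\|_2$ and $\sqrt{1-\pi_n}\|\bar a_n-f_n\|_2$ are $o_p(1)$. Then*
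$$\sqrt n\{\mathbb L(a_n,f_n)-Pa_n\}=\mathbb G_nb_n+o_p(1),\qquad \mathbb W(a_n,f_n)=Pb_n^{\otimes2}+o_p(1).$$

*Proof.* Condition on the pilot. The first claim follows from (5), (6), Chebyshev's inequality and $n'/n\to1$.

For the second, $\sqrt{1-\pi_n}(a_n-f_n)$ and $\sqrt{\pi_n}a_n$ differ by $o_p(1)$ in $L_2(P)$ from $\sqrt{1-\pi}\,\tilde b_n$ and $\sqrt\pi\,\tilde b_n+\bar b_n$, respectively. By Markov's inequality the same holds in $L_2(\mathbb P_{\rm lab})$. The outer products of these last two functions have a fixed integrable envelope, so they obey the weak law of large numbers. Their means add up to $P\tilde b_n^{\otimes2}+P\bar b_n^{\otimes2}=Pb_n^{\otimes2}$. ∎

Let $\hat S$ be any set determined by the pilot. Lemma A.1 verifies the hypotheses of Lemma A.2 for the pair $(\psi,\hat f_0-G_{\beta^*})$, for the pair $(1_{\hat S}\hat hD,1_{\hat S}(\hat f_0-\hat f_1))$, and for their difference. We obtain
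$$\sqrt n\{\hat\theta(\varnothing)-\mathbb P_{\rm all}G_{\beta^*}\}=\mathbb G_n\zeta+o_p(1), \tag{8}$$
$$\sqrt n\{\hat\theta(\varnothing)-\hat\theta(\hat S)\}=\mathbb G_n(1_{\hat S}h\xi)+\sqrt n\,P(1_{\hat S}\hat h\delta)+o_p(1), \tag{9}$$
$$\hat v(\hat S)=P(1_{\hat S}\|h\xi\|^2)+o_p(1). \tag{10}$$

Now let $S$ depend on all the data, and suppose $\varrho_n=\sqrt n\{\hat\theta(S)-\mathbb P_{\rm all}G_{\beta^*}\}=O_p(1)$. Then
$$\sqrt n\{\hat\beta(S)-\beta^*\}=J^{-1}\varrho_n+o_p(1). \tag{11}$$
To see this, note that the uniform law of large numbers and uniqueness of the root give consistency. The uniform law for the derivative gives $\mathbb P_{\rm all}(G_{\beta_n}-G_{\beta^*})=\{J+o_p(1)\}(\beta_n-\beta^*)$ for every consistent $\beta_n$. The criterion in Algorithm 1 is therefore $o_p(n^{-1/2})$ at $\beta^*+J^{-1}\varrho_n/\sqrt n$. It is no larger at its minimizer, which yields (11).

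In particular, $\hat\beta_0$ is consistent. Hence $\hat J\xrightarrow{p}J$ and $\mathbb P_{\rm lab}\|G_{\hat\beta_0}-G_{\beta^*}\|^2=o_p(1)$. Lemma A.2 now gives
$$\hat V=J^{-1}P(\zeta-1_{\hat S_\ell}h\xi)^{\otimes2}J^{-1}+o_p(1). \tag{12}$$

### A.2. The selected sets

Let $\mathcal S_\ell$ consist of the unions of subfamilies of $R_1,\dots,R_\ell$. Define $\Delta_\ell$ like $\hat\Delta$, with $P$ in place of $\mathbb P_m$. Summing over sets and cells gives
$$E\max_{S\in\mathcal S_\ell}|\hat\Delta(S)-\Delta_\ell(S)|\le2^{O(\ell)}m^{-1/2}=o(\tau_n).$$
The event $\Omega_n$ that this maximum is at most $\tau_n/2$ therefore has probability tending to one.

The quantity $\Delta_\ell(S)$ is nondecreasing in $\ell$. Let $s_\ell$ be the conditional expectation of $\operatorname{sgn}\delta$ given the partition $\Pi^p_\ell$. Since $|s_\ell|\le1$,
$$0\le P(|\delta|1_S)-\Delta_\ell(S)\le\|\delta\|_\infty P|\operatorname{sgn}\delta-s_\ell|\to0, \tag{13}$$
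uniformly in $S$.

Let $S_k$ be the union of the sets $R_j\subset\mathcal A$ with $j\le k$. If $R_k\subset\mathcal A$, then $\Delta_\ell(S_{k-1}\cup R_k)=0$. Otherwise this quantity has a positive limit, by (13). Induction shows that, for each fixed $k$ and all large $n$,
$$\hat S_k=S_k\quad\text{on }\Omega_n. \tag{14}$$
On $\Omega_n$ we also have $\Delta_\ell(\hat S_\ell)\le3\tau_n/2$. For every $t>0$,
$$P(\hat S_\ell\setminus\mathcal A)\le P(0<|\delta|\le t)+t^{-1}P(|\delta|1_{\hat S_\ell}).$$
Combining this with (13) and (14) yields
$$P(\hat S_\ell\setminus\mathcal A)+P(\mathcal A^\circ\setminus\hat S_\ell)=o_p(1). \tag{15}$$

### A.3. The unstopped estimator: parts (i) and (ii)

Let $S_n^*$ be the deterministic output of Step 1 of Algorithm 2 when $\Delta_\ell$ replaces $\hat\Delta$. The argument for (15) applies to it as well. Set $\mathcal A_n=S_n^*\cap\mathcal A$ and
$$\mathcal E=\Big\{n\ge3:\ \frac1{\sqrt n\log n}\le\Delta_{\ell_n}(S)\le2\tau_n\text{ for some }S\in\mathcal S_{\ell_n}\Big\}.$$
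For large $n\notin\mathcal E$, the empirical and population runs make the same decisions on $\Omega_n$. On that event, $\hat S_\ell=S_n^*$ and $\Delta_\ell(S_n^*)<1/(\sqrt n\log n)$. Since $\hat h$ is constant on cells,
$$\sqrt n\,\|P(1_{\hat S_\ell}\hat h\delta)\|\le\sqrt n\,2^\ell\Delta_\ell(S_n^*)\le2^\ell/\log n\to0 .$$
By (5) and $P(S_n^*\setminus\mathcal A)\to0$, we may replace $S_n^*$ by $\mathcal A_n$ in the leading terms of (9) and (12). Equations (8) and (11) then give the expansions in (ii).

To bound $\mathcal E$, note that at most $2^{\ell_t+1}$ numbers $d=\Delta_\ell(S)$ occur for sample sizes up to an integer $t$. A given $d>0$ can place $n\le t$ in $\mathcal E$ only if $1/\log t\le d\sqrt n\le2\log t$. These $n$ lie in an interval whose endpoints have ratio $4\log^4t$. Therefore
$$\sum_{n\in\mathcal E,\ n\le t}\frac1n\le2^{\ell_t+1}\{1+\log(4\log^4t)\}=(\log t)^{o(1)} .$$
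This proves (ii).

A finite dictionary has finitely many unions $S$. By monotonicity in $\ell$, the positive values of $\Delta_\ell(S)$ are then bounded away from zero, so $\mathcal E$ is finite. By (14), $\mathcal A_n=\mathcal A^\circ$ eventually. This proves (i).

### A.4. The stopped estimator: parts (iii) and (iv)

Put $\lambda=6+z_\epsilon$. Taking $i=0$ in (3) gives $\sqrt n\|\hat\theta_{\hat k}-\hat\theta_0\|\le(\lambda+1)\hat v_\ell^{1/2}$. By (10) and (15), $\hat v_\ell\le v+o_p(1)$. Hence (11) applies to $\hat S_{\hat k}$ and proves (iv) under $P$. Contiguity preserves $o_p(1)$ terms, so (iv) follows in full.

Now suppose $\mathcal A^\circ=\mathcal A$. By (10), (12) and (15), $\hat V\xrightarrow{p}V(\mathcal A)$ and $\hat v_\ell\xrightarrow{p}v$. If $v=0$, then (4) follows from (iv), (8) and (11). Assume $v>0$, and put $v_j=P(1_{S_j}\|h\xi\|^2)$, so that $v_j\uparrow v$.

*The rule rarely stops early.* Fix $K$. The bias in (9) vanishes on $S_j$. By (14),
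$$\{\sqrt n(\hat\theta_0-\hat\theta_j)\}_{j\le K}\xrightarrow{d}(M_j)_{j\le K},\qquad \hat v_j\xrightarrow{p}v_j,$$
where $(M_j)$ is centered Gaussian. The functions $1_{S_j\setminus S_{j-1}}h\xi$ have mean zero and disjoint supports. Hence $(M_j)$ has independent increments, with $E\|M_j-M_i\|^2=v_j-v_i$. Define
$$F=\max_{0\le i<j\le K}\frac{\|M_j-M_i\|}{\{v(v-v_i)\}^{1/4}}.$$

For $r\ge0$, let $I_r=\{i\le K:4^{-r-1}v<v-v_i\le4^{-r}v\}$, and let $i_r=\min I_r$ when this set is nonempty. If $F>y$, the triangle inequality gives, for some $r$,
$$\max_{i_r\le j\le K}\|M_j-M_{i_r}\|>\tfrac12\,y\sqrt v\,2^{-(r+1)/2}.$$
Kolmogorov's maximal inequality bounds the probability of this event by $8\cdot2^{-r}/y^2$. Thus $\Pr(F>6)\le16/36$, and every median of $F$ is at most 6.

Each normalized increment in $F$ has covariance trace at most one. So $F$ is a 1-Lipschitz function of a standard Gaussian vector. Such a function exceeds its median by more than $z\ge0$ with probability at most $\Phi(-z)$ (Borell, 1975). Therefore $\Pr(F\le\lambda)\ge1-\epsilon$.

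When $F\le\lambda$, the limiting inequalities (3) for $j\le K$ hold strictly, because their last term is positive. The portmanteau theorem gives
$$\liminf_n\Pr(\hat k\ge K)\ge1-\epsilon\quad\text{for every }K. \tag{16}$$

*Late sets contribute little.* On $\{\hat k\ge K\}$, inequality (3) gives
$$\sqrt n\|\hat\theta_{\hat k}-\hat\theta_K\|\le\rho_K+o_p(1),\qquad \rho_K=\lambda\{v(v-v_K)\}^{1/4}+\frac{\sqrt v}{K+1}.$$
This bound holds whether or not the later sets are invariant, and $\rho_K\to0$.

Put $\varrho_n=\sqrt n(\hat\theta_{\hat k}-\mathbb P_{\rm all}G_{\beta^*})$. By (8), (9) and (14),
$$\varrho_n-\mathbb G_n\phi_{\mathcal A}=\sqrt n(\hat\theta_{\hat k}-\hat\theta_K)+\mathbb G_n(1_{\mathcal A\setminus S_K}h\xi)+o_p(1).$$
Once $\rho_K<\eta/3$, (5) and (16) give
$$\limsup_n\Pr(\|\varrho_n-\mathbb G_n\phi_{\mathcal A}\|>\eta)\le\epsilon+9(v-v_K)/\eta^2 .$$
Letting $K\to\infty$ and applying (11) proves (4). ∎

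## B. Proof of Corollary 4.3

The asymptotic variance of LASS is that of its version with population nuisance functions. Averaging the pseudo-labels in equation (5) of Ruan et al. shows that this version solves
$$\mathbb L(XY-uD,f)=\mathbb P_{\rm all}G_\beta. \tag{17}$$
Here no pilot is removed, and the factor $1-\pi$ in $u$ takes its finite-sample value $N/(n+N)$. Since $S\subset\mathcal A$, we have $P(uD)=0$. Identity (6) and the linearization (11) give
$$JV_{\rm LASS}J=E(\zeta-u\xi)^{\otimes2}+(1-\pi)\mathrm{Var}(X\bar Y-u\bar D-f).$$
Write $\zeta-u\xi=\phi_{S'}+(1_{S'}h-u)\xi$. The two terms are orthogonal by (1), which proves the stated identity. Equation (2) gives $V(S')\preceq V(\varnothing)$.

The LASS weight on its region is
$$\omega^*_{\rm xzu}=\frac{\mathrm{Cov}(Y,Y^*_{\rm xzu}\mid X)}{(1-\pi)\mathrm{Var}(Y^*_{\rm xzu}\mid X)+\pi\mathrm{Var}(Y^*_{\rm xz}\mid X)}.$$
It equals $1/(2-\pi)$ in both examples of Section 2.2.

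In the first example, $\zeta=Y$, $\xi=e_2$ and $h=1$. Thus $V(\varnothing)=1+\sigma^2$ and $V(\mathcal A)=\sigma^2$. The excess variance of LASS is $\{1+(1-\pi)\}/(2-\pi)^2=1/(2-\pi)$. Letting $\sigma\to0$ shows that both ratios are unbounded.

In the second example, $E[XX^\top]=I$. The root of (17) converges to $E[XY-uD]=(0,-(1-\pi)/(2-\pi))^\top$. ∎

## C. Proof of Theorem 4.4

Let $H_S$ be the linear space of bounded real functions $b$ with $Eb=0$ and $E[b\xi\mid X]=0$ on $S$. If $\pi=0$, require also $\bar b=0$. Define
$$dP_{n,b}=(1+n^{-1/2}\Gamma b)\,dP.$$
For $C\subset S$, we have $E[1_CD\,\Gamma b]=E[1_C\xi b]=0$. Hence $P_{n,b}$ belongs to the model for large $n$.

The marginal density of $W$ is multiplied by $1+\sqrt{\pi/n}\,\bar b$. A second-order expansion shows that the log likelihood ratio of all the data is
$$\mathbb G_nb-\tfrac12Eb^2+o_p(1), \tag{18}$$
where the pilot contributes $o_p(1)$. The implicit function theorem gives
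$$\sqrt n\{\beta(P_{n,b})-\beta^*\}\to J^{-1}E[\psi\,\Gamma b]=J^{-1}E[\zeta b]=J^{-1}E[\phi_Sb]. \tag{19}$$

We claim that each coordinate $a$ of $\phi_S$ lies in the $L_2$ closure of $H_S$. Let $a_k$ be its truncation at $\pm k$, and put
$$c_k=1_S\frac{E[a_k\xi\mid X]}{E[\,|\xi|\mid X]},\qquad b_k=1\{|c_k|\le1\}\,(a_k-c_k\operatorname{sgn}\xi).$$
By (1), $c_k\to0$ almost surely. Each $b_k$ is bounded and satisfies $E[b_k\xi\mid X]=0$ on $S$. Dominated convergence gives $b_k\to a$ in $L_2$. If $\pi>0$, subtract $Eb_k$, which preserves the constraint because $E[\xi\mid X]=0$ on $S$. If $\pi=0$, use $\tilde b_k$ instead, noting that $\xi=\tilde\xi$ and $a=\tilde a$. This proves the claim.

We now use the convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). They apply to locally asymptotically normal experiments indexed by a linear subspace of a Hilbert space, with a continuous linear parameter derivative. They give the two conclusions of Theorem 4.4, with covariance equal to the Gram matrix of the derivative's representers in the closure of that subspace. By (18), (19) and the claim, these representers are the coordinates of $J^{-1}\phi_S$. Their Gram matrix is $V(S)$. ∎

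We also record a consequence of (18) and the Neyman–Pearson lemma. For any events $E_n$,
$$\limsup_n\Pr\nolimits_P(E_n)\le\Phi(-x)\quad\Longrightarrow\quad\limsup_n\Pr\nolimits_{P_{n,b}}(E_n)\le\Phi(\|b\|_2-x). \tag{20}$$
Equations (18)–(20) remain true for $P_{n,t_nb}$ when $t_n\to1$.

## D. Proof of Theorem 4.5

### D.1. Passing to a single law

Suppose that $P_j\in\mathcal P_1$, that $1=n_0<n_1<\cdots$, and that
$$\|P_{j+1}-P_j\|_{\rm TV}\le\kappa_j:=2^{-j}\Big/\max_{n\le n_{j-1}}(n+N_n). \tag{21}$$
Then $P_j$ converges in total variation to some $P_\infty\in\mathcal P_1$. For $n\le n_j$, the laws of the data under $P_{j+1}$ and $P_\infty$ differ by at most $2^{-j}$ in total variation. The functional $\beta(P)=E[XY]/E[X^2]$ is Lipschitz in total variation on $\mathcal P_1$. So for these $n$ we also have
$$\sqrt n\,|\beta(P_{j+1})-\beta(P_\infty)|=O(2^{-j}).$$
The tolerance $\kappa_j$ is fixed before $n_j$ is chosen.

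In $\mathcal P_1$ we have $\xi=Y$ and $h=X$ on $\mathcal A$. Hence, for $S\subset\mathcal A$,
$$\phi_S=1_{S^c}X(Y-\delta)+\sqrt\pi\,X(\delta-X\beta^*). \tag{22}$$

### D.2. Part (a)

Fix $2>x_1>x_2>\cdots\downarrow3/2$. Suppose $P_j\in\mathcal P_{\rm sep}$ has region $[1,x_j]$, and let $\mathcal N$ be its density-one set of sample sizes. Under $P_j$, put
$$S=[1,x_{j+1}],\qquad b=\phi_S/J,\qquad s^2=V(S),\qquad s_0^2=V([1,x_j]).$$
By (22), $b\in H_S$, $\|b\|_2=s$ and $s>s_0>0$.

For $t>0$ and an integer $r$, let $dP'=(1+t\,\Gamma b/\sqrt r)\,dP_j$. With $\kappa=t/(J\sqrt r)$, the regression function of $P'$ is
$$\delta'(x)=\delta(x)+\frac{\kappa x\{1-\delta(x)^2\}1_{S^c}(x)}{1+\kappa\pi x\{\delta(x)-x\beta(P_j)\}} .$$
For large $r$, therefore, $P'$ lies in $\mathcal P_{\rm sep}$, has region $S$, and satisfies $\delta'\ge\delta$.

Take $n\in\mathcal N\cap[r,jr]$ and put $t'=t\sqrt{n/r}\in[t,t\sqrt j]$. By (19), $\sqrt n\{\beta(P')-\beta(P_j)\}=t's^2+o(1)$ as $r\to\infty$. Let $E_n=\{\sqrt n|\check\beta_n-\beta(P')|\le j\}$. The assumed limit under $P_j$ gives
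$$\Pr\nolimits_{P_j}(E_n)\le\Phi\{(j-t's^2)/s_0\}+o(1).$$
By (20),
$$\Pr\nolimits_{P'}(E_n)\le\Phi\{j/s_0-t's(s/s_0-1)\}+o(1).$$
The error is uniform over these $n$, as one sees by passing to subsequences on which $t'$ converges.

Choose $t$ so that the last $\Phi$ term is below $1/(2j)$ for all $t'\ge t$. Then choose $r=r_j>n_{j-1}$ so large that:

- $\Pr_{P'}(E_n)\le1/j$ for all $n\in\mathcal N_j:=\mathcal N\cap[r_j,jr_j]$;
- $|\mathcal N_j|\ge(j-2)r_j$;
- $P'\in\mathcal P_{\rm sep}$ and $\|dP'/dP_j-1\|_\infty\le\kappa_j$.

Set $P_{j+1}=P'$ and $n_j=jr_j$, and iterate.

The densities of the $P_j$ converge uniformly and stay bounded away from zero. Their regression functions increase, so the region of $P_\infty$ is $[1,3/2]$. By Section D.1, for large $j$ and $n\in\mathcal N_j$,
$$\Pr\nolimits_{P_\infty}\{\sqrt n|\check\beta_n-\beta(P_\infty)|\le j-1\}\le1/j+2^{-j}.$$
The set $\bigcup_j\mathcal N_j$ has upper natural density one, which proves (a).

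### D.3. Part (b)

Let $X$ be uniform, so that $EX^2=7/3$. Fix a small $d\in(0,1/2)$ and put
$$p_d=\Pr\{|N(0,\tfrac37(1-d^2))|\le c+2d\}.$$
Starting from $\delta_1=0$, we construct regression functions with $\|\delta_{j+1}-\delta_j\|_\infty\le d2^{-j}$. In particular, $\|\delta_j\|_\infty\le d$.

Consider the submodel $\delta_j(x)+tx/\sqrt n$. Its target is $\beta_t=\beta(P_j)+t/\sqrt n$, and the law of the unlabeled data does not depend on $t$. Its Fisher information is $E[X^2/(1-\delta_j^2)]\le7/\{3(1-d^2)\}$. Apply the local asymptotic minimax theorem with loss $1\{|x|>c+2d\}$. It gives a finite set $I$ such that, for every large $n$, some $t\in I$ satisfies
$$\Pr\nolimits_t\{\sqrt n|\check\beta_n-\beta_t|\le c+2d\}\le p_d+d. \tag{23}$$
Put $\rho=d2^{-j}$. Fix such an $n=n_j>n_{j-1}$ with $2\max_{t\in I}|t|/(\rho\sqrt n)\le\min(\rho,\kappa_j)$, and fix the corresponding $t$.

Divide $[1,2]$ into $K$ equal intervals. Let $\chi$ be constant on each, with independent Bernoulli$(\rho)$ values, and put
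$$\delta^\chi(x)=\delta_j(x)+\frac{tx\,\chi(x)}{\rho\sqrt n}.$$
If the labeled covariates fall in distinct intervals, averaging over $\chi$ reproduces the conditional law of the labels in (23). The averaged law of the data is thus within $n^2/K$ of $\Pr_t$ in total variation. Moreover, $\int\chi$ and $\beta(\delta^\chi)$ have means $\rho$ and $\beta_t$, and variances $O(1/K)$.

For large $K$, some realization of $\chi$ therefore satisfies all three inequalities
$$\int\chi\le2\rho,\qquad \sqrt n|\beta(\delta^\chi)-\beta_t|\le d,\qquad \Pr\nolimits_{\delta^\chi}\{\sqrt n|\check\beta_n-\beta_t|\le c+2d\}\le p_d+2d.$$
Take this realization as $\delta_{j+1}$. Condition (21) holds, so Section D.1 gives
$$\limsup_j\Pr\nolimits_{P_\infty}\{\sqrt{n_j}\,|\check\beta_{n_j}-\beta(P_\infty)|\le c\}\le p_d+2d .$$

Under $P_\infty$ we have $\|\delta\|_\infty\le d$, $|\beta^*|\le d$ and $P(\mathcal A^c)\le2d$. By (22), $V(\mathcal A)=O(d)$ and $V(\varnothing)=3/7+O(d^2)$. Taking $d$ small proves (b).

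### D.4. Part (c)

Write $z=z_\epsilon$ and $w=1_{\mathcal A}h\xi/\sqrt v$. The function $w$ has norm one and mean zero, and $\bar w=0$ when $\pi=0$. It therefore lies in the closure of $H_\varnothing$. Choose $b\in H_\varnothing$ with $\|b\|_2=z-1$ and $E[bw]\ge z-1.1$.

By (4), (8) and (11), the event
$$|\sqrt n\,J(\check\beta_n-\hat\beta_0)+\sqrt v\,\mathbb G_nw|>0.1\sqrt v$$
has upper limiting probability at most $\Phi(-z)$ under $P$. By (20), its upper limiting probability under $P_{n,b}$ is at most $\Phi(-1)$.

Le Cam's third lemma gives $\mathbb G_nw\xrightarrow{d}N(E[bw],1)$ under $P_{n,b}$. Hence $\mathbb G_nw\ge z-1.9$ with limiting probability at least $\Phi(0.8)$. The event in (c) therefore has lower limiting probability at least $\Phi(0.8)-\Phi(-1)>1/2$. ∎
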